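# Boundary Control of the Two-Dimensional Navier–Stokes System on the Full Stokes Trace Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth bounded planar domain, the Dirichlet data for which the instationary Stokes flow has finite dissipation form the space $W_\Sigma$ that Hinze and Kunisch proposed for boundary control. It is shown that for Baire-generic data in $W_\Sigma$ the Navier–Stokes system has no solution of finite dissipation. Nevertheless every datum in $W_\Sigma$, of any size, has exactly one global very weak solution whose dissipation at resolution $\varepsilon$ is $o(\log\frac1\varepsilon)$. This dissipation is in fact $o(\sqrt{\log(1/\varepsilon)})$, and the rate cannot be improved. The solution is a $C^\infty$ function of the datum with values in $L^2(0,T;H^{1-\eta})$, $0<\eta\le1$. For regular, coercive cost functionals on these spaces, optimal controls exist and Newton's method converges locally quadratically under a second order condition.

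## 1 Introduction and Preliminaries

We are concerned with the choice of the control space in the problem

$$(\mathcal P)\qquad \text{minimize } J(y,u),$$

where state and control are related by

$$(NS)\qquad\begin{cases}y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0&\text{in }Q=(0,T)\times\Omega,\\ y=g=Bu&\text{on }\Sigma=(0,T)\times\Gamma,\\ y(0)=y_0&\text{in }\Omega .\end{cases}$$

Here $\nu,T>0$, and $\Omega\subset\mathbb R^2$ is a bounded domain whose boundary $\Gamma$ is of class $C^\infty$ and may have several components. Put $\mathbb V=\{v\in H^1(\Omega)^2:\operatorname{div}v=0\}$ and $V=\mathbb V\cap H_0^1(\Omega)^2$, and write $L^2(X)$ for $L^2(0,T;X)$. Hinze and Kunisch [HK] base their analysis of second order methods on the spaces

$$\mathbb W=\{\varphi\in L^2(\mathbb V):\varphi_t\in L^2(V^*)\},\qquad W_\Sigma=\tau\mathbb W .$$

Here $\varphi_t$ is the derivative of $t\mapsto(\varphi(t),\cdot)\in V^*$, $\tau$ is the lateral trace, and $W_\Sigma$ carries the quotient norm. The choice is canonical: $g$ belongs to $W_\Sigma$ exactly when the Stokes flow driven by $g$ has finite dissipation, that is, lies in $L^2(\mathbb V)$. Their examples, however, use much smaller spaces.

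This raises a question. *If the Stokes flow driven by $g$ has finite dissipation, how large is the dissipation of the Navier–Stokes flow, and can all such $g$ serve as controls?*

We measure the dissipation at resolution $\varepsilon$ by

$$D_\varepsilon(y)=\min_{z\in L^2(H^1)}\Big(|z|^2_{L^2(H^1)}+\varepsilon^{-2}|y-z|^2_{L^2(Q)}\Big).\tag{1}$$

This quantity is continuous on $L^2(Q)^2$ and increases to $|y|^2_{L^2(H^1)}\in[0,\infty]$ as $\varepsilon\downarrow0$. The answer has three parts.

1. Every $g\in W_\Sigma$ has exactly one solution with $D_\varepsilon(y)=o(\log\frac1\varepsilon)$. It depends smoothly on $g$ in $L^2(H^{1-\eta})$ for $0<\eta\le 1$, and it satisfies $D_\varepsilon(y)=o(\sqrt{\log(1/\varepsilon)})$ (Theorem 4.2).
2. No smaller rate holds for all data. For generic $g\in W_\Sigma$ there is no solution in $L^2(\mathbb V)$ (Theorem 5.1).
3. Existence of optimal controls and the local theory of Newton's method hold on all of $W_\Sigma$, if the state is observed in a norm weaker than the energy norm by a fraction of a derivative (Theorem 6.1).

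The second part contradicts [HK, Theorem 1.4], which asserts a bound for $|y|_{L^2(\mathbb V)}$ in terms of $|g|_{W_\Sigma}$ and $y_0$. The proof there uses an embedding of $\mathbb W$ into $C([0,T];L^2)$. This fails for $\varphi=\gamma(t)\nabla h$ with $h$ harmonic and $\gamma\in L^2(0,T)$. Our result shows that no other proof can give the bound. The examples in [HK] are not affected, because their controls have extensions which are continuous in $L^2$.

We turn to earlier work. Raymond [R] splits the Stokes system into an evolution equation for the Leray projection and a quasi-stationary equation for the potential part. We use this splitting throughout, and we regard the failure of the above embedding, which is immediate from it, as known. Fursikov, Gunzburger and Hou [FGH] treat the planar nonlinear problem with normal data in $L^2(H^{1/2})\cap H^{3/4}(H^{-1})$. The theory of very weak solutions [A, FGS, RS], recently extended to irregular three-dimensional domains in [BLS], admits data that are much rougher in space. Agresti, Blessing and Luongo [ABL] obtain global planar solutions for tangential fractional noise. In all of these well-posedness results the Stokes flow lies in a Serrin class $L^r(L^q)$ with $r>2$. Data in $W_\Sigma$ need not have this property.

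The obstruction is the dissipation in a suction layer, which is proportional to the normal velocity times the square of the slip. This law is known for smooth data in the limit $\nu\to0$; see [DSW] and [YMMV]. We establish a version at fixed viscosity with constants that depend only on $|g|_{W_\Sigma}$, and then exploit $H^{1/2}(\Gamma)\not\subset L^\infty(\Gamma)$.

The positive result plays a logarithmic loss against an algebraic gain, an idea that goes back to Yudovich [Y] and underlies the losing estimates in [BCD, Chapter 3]. Truncating the normal datum at frequency $N$ causes a residual $N^{-\sigma/2}$ in a norm of order $-\sigma$. We show that the flow amplifies it by at most $N^{K\sigma^2+o(1)}$, so that a small $\sigma$ handles data of any size. The factor $\sigma^2$ comes from the Schwarz lemma, a device borrowed from the commutator estimates of [CRW, IS].

Section 2 identifies $W_\Sigma$, and Section 3 treats data with bounded potential part. Sections 4 and 5 contain the two main theorems. Section 6 returns to $(\mathcal P)$. The rest of the present section collects notation and estimates.

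The norm and inner product of $L^2(\Omega)$ are $|\cdot|$ and $(\cdot,\cdot)$. Let $H$ be the closure of $V$ in $L^2(\Omega)^2$, $P$ the orthogonal projection onto $H$, and $A$ the Stokes operator. We write $V^\gamma$, $\gamma\in\mathbb R$, for the associated scale, with norms $|v|_\gamma=|A^{\gamma/2}v|$. By interpolation, extension by zero maps $V^\gamma$ into $H^\gamma(\mathbb R^2)^2$ for $0\le\gamma\le1$. Hence $V^\gamma\subset L^{2/(1-\gamma)}$, uniformly for $0\le\gamma\le\frac34$. We set $W=\mathbb W\cap L^2(V)$ and $\mathbb W_0=\mathbb W\cap L^2(H)$. Recall that $W\subset C(H)$ and that

$$|z|_{L^4}^2+|z|^2_{L^2(\Gamma)}\le C|z||z|_{H^1}.$$

An initial value $y_0\in H$ is fixed. Constants may depend on $\Omega,\nu,T$. Those denoted by $C_R$ may also depend on $y_0$ and on a bound $R$ for $|g|_{W_\Sigma}$.

Let $n$ be the outer normal. Each component of $\Gamma$ is parametrized by $s\in\mathbb R/2\pi\mathbb Z$, proportionally to arc length. With $r=\operatorname{dist}(x,\Gamma)$, the pair $(s,r)$ gives smooth coordinates for $r\le r_0$. We fix $\chi\in C_c^\infty([0,r_0))$ with $\chi=1$ near $0$.

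A subscript $*$ indicates mean value zero on $\Gamma$. For such $f$ let $Gf=\nabla h$, where $\Delta h=0$ and $\partial_nh=f$. Then $G:H_*^{\gamma-1/2}(\Gamma)\to H^\gamma(\Omega)^2$ is bounded for $\gamma\ge0$, and $\varphi=G(\varphi\cdot n)+P\varphi$ for $\varphi\in\mathbb V$. Define

$$c(u,v,w)=\int_\Omega(u\cdot\nabla)v\cdot w,\qquad\langle\mathcal C(u,z),\phi\rangle=-c(u,\phi,z)\quad(u,z\in L^4,\ \phi\in V).$$

If $\operatorname{div}u=0$ and $z\in H^1$, the last expression equals $c(u,z,\phi)$. For $a,a'\in GH_*^{1/2}$ and $\phi\in V$ we have

$$(a,\phi)=(\nabla a,\nabla\phi)=0,\qquad\mathcal C(a,a')+\mathcal C(a',a)=0,\tag{2}$$

since $a$ is a harmonic gradient and $(a\cdot\nabla)a'+(a'\cdot\nabla)a=\nabla(a\cdot a')$.

**Definition 1.1.** A *solution* for $g\in W_\Sigma$ is a function $y\in L^2(L^4)$ such that $y-G(g\cdot n)\in L^2(H)$ and, for every $\phi\in D(A)$ and almost every $t$,

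$$(y(t),\phi)=(y_0,\phi)+\int_0^t\big[\nu(y,\Delta\phi)-\nu(g,\partial_n\phi)_{L^2(\Gamma)}+c(y,\phi,y)\big]\,dt'.\tag{3}$$

This is the usual very weak formulation. For $y\in L^2(\mathbb V)$ with $\tau y=g$ it is the variational form of $(NS)$, with the initial condition imposed on $Py$.

**Lemma 1.2.** Let $0<\sigma\le\frac14$ and $\theta=1-\frac\sigma2$. For $\psi\in V$ put $u=A^{\sigma/2}\psi$ and $\phi=A^{-\sigma/2}\psi$. With $C$ independent of $\sigma$,

(i) $|c(z,\phi,u)|\le C\sigma\min\{|z|_{L^\infty}|\psi||\psi|_1,\ |z|_{L^4}|\psi|^{1/2}|\psi|_1^{3/2}\}$ for $z\in\mathbb V$,

(ii) $|c(u,\phi,z)|\le C|\nabla z||\psi||\psi|_1$ for $z\in H^1(\Omega)^2$.

Moreover,

(iii) $|\mathcal C(z,z')|_{-\sigma}\le C_\sigma|z|_{H^\theta}|z'|_{H^\theta}$ for $z,z'\in H^\theta(\Omega)^2$.

*Proof.* By density we may assume that $\psi$ is a finite combination of eigenfunctions of $A$. Extend $c$ to a complex trilinear form. The function

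$$F(\zeta)=c(z,A^{-\zeta/2}\psi,A^{\zeta/2}\psi)$$

is entire. It is odd, because $c(z,\cdot,\cdot)$ is skew-symmetric on $V$. For $0\le\alpha=\operatorname{Re}\zeta\le\frac14$ we have

$$|F(\zeta)|\le C|z|_{L^\infty}|\psi|_{1-\alpha}|\psi|_\alpha,\qquad|F(\zeta)|\le C|z|_{L^4}|\psi|_{1-\alpha}|\psi|_{1/2+\alpha}.$$

By interpolation and oddness, $F$ is bounded on $|\zeta|\le\frac14$ by a constant times the minimum in (i). Since $F(0)=0$, the Schwarz lemma gives (i).

For (ii), the Hölder and Sobolev inequalities give

$$|c(u,\phi,z)|=|c(u,z,\phi)|\le C|\nabla z||u|_{1/2-\sigma}|\phi|_{1/2+\sigma}=C|\nabla z||\psi|_{1/2}^2.$$

For (iii), extend $z,z'$ to $H^\theta(\mathbb R^2)$. Multiplication is bounded from $H^\theta(\mathbb R^2)\times H^\theta(\mathbb R^2)$ to $H^{2\theta-1}(\mathbb R^2)$ for $\frac12<\theta<1$ [BCD, Chapter 2], so $z\otimes z'\in H^{1-\sigma}$. The gradient of a test function, extended by zero, is bounded in $H^{\sigma-1}(\mathbb R^2)$ by a multiple of the $V^\sigma$ norm of that function. $\square$

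## 2 The Control Space

We describe a boundary datum $g$ by its normal component and by its slip relative to the potential flow,

$$f=g\cdot n,\qquad m=(g-\tau Gf)\cdot n^\perp .$$

Thus $g=\tau Gf+m\,n^\perp$, and we write $g\cong(f,m)$. Let

$$Z=L^2(0,T;H^{1/2}(\Gamma))\cap H^{1/4}(0,T;L^2(\Gamma)).$$

The slip is lifted by a stream function, as in [FGH]. As in Hopf's classical construction, the thickness of the lifting is left free.

**Lemma 2.1.** For each $\lambda\ge1$ there is a linear map $b_\lambda:Z\to\mathbb W_0\cap C(H)$ such that $b=b_\lambda m$ satisfies $\tau b=m\,n^\perp$ and

$$\lambda^{-1}|b|^2_{L^2(H^1)}+\lambda|b|^2_{C(H)}+\lambda^3|b_t|^2_{L^2(V^*)}+|b|^2_{L^4(Q)}\le C|m|_Z^2,\tag{4}$$

with $C$ independent of $\lambda$.

*Proof.* Extend $m$ to $t\in\mathbb R$ by a bounded extension operator, and treat each component of $\Gamma$ separately. Let $\hat m(\xi,k)$ be the Fourier transform in $(t,s)$. Set

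$$\hat\Psi(\xi,k,r)=-\hat m(\xi,k)\,r\chi(\mu r),\qquad\mu=\lambda(1+\xi^2+k^4)^{1/4},\qquad b=\nabla^\perp\Psi .$$

On $\Gamma$ we have $\Psi=0$ and $\nabla\Psi=mn$. Moreover $\int|\partial_r^j(r\chi(\mu r))|^2dr=C_j\mu^{2j-3}$, $|k|\le\mu$ and $|\xi|\le(\mu/\lambda)^2$. Plancherel's theorem therefore gives

$$|\Psi|^2_{L^2(\mathbb R;H^2)}\le C\lambda|m|_Z^2,\qquad|\Psi_t|^2_{L^2(\mathbb R;L^2)}\le C\lambda^{-3}|m|_Z^2 .$$

Since $\langle b_t,\phi\rangle=-(\Psi_t,\operatorname{curl}\phi)$, these bound the first and third terms in (4). The second term is bounded by integrating $\frac d{dt}|\nabla\Psi|^2=-2(\Psi_t,\Delta\Psi)$, which also gives continuity in time. The fourth is bounded by means of the first two. $\square$

**Theorem 2.2.** The map $g\mapsto(f,m)$ is an isomorphism from $W_\Sigma$ onto $L^2(H_*^{1/2}(\Gamma))\times Z$. The projection $P$ maps $\mathbb W$ boundedly onto $\mathbb W_0$, and $\mathbb W_0$ embeds into $C(H)$.

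*Proof.* We first show that

$$|v|^2\le C|v|_{V^*}|v|_{H^1}\qquad\text{for }v\in H\cap H^1(\Omega)^2.\tag{5}$$

Near $\Gamma$ write $v=\nabla^\perp\Psi$ with $\Psi=0$ on $\Gamma$. For $0<\delta\le1$ put $v_\delta=v-\nabla^\perp(\chi(r/\delta)\Psi)\in V$. Poincaré's inequality in the strip $r<\delta r_0$, and the trace inequality on the curves $r=\text{const}$, give

$$|v-v_\delta|^2\le C\delta|v||v|_{H^1},\qquad|v_\delta|_1\le C(|v|_{H^1}+\delta^{-1}|v|).$$

Take for $\delta$ a small fixed multiple of $|v|/|v|_{H^1}$. Then $|v-v_\delta|\le\frac12|v|$, so that $|v|^2\le2(v,v_\delta)$, and (5) follows.

Let $\varphi\in\mathbb W$ and $g=\tau\varphi$. Then $f\in L^2(H_*^{1/2})$. By (2), $v=P\varphi=\varphi-Gf$ lies in $\mathbb W_0$ with $v_t=\varphi_t$, and its trace is $m\,n^\perp$. Extend $v$ to $t\in\mathbb R$ by reflection and a cut-off. By (5), its Fourier transform in time satisfies

$$|\xi|^{1/2}|\hat v|^2_{L^2(\Gamma)}\le C|\xi\hat v|_{V^*}^{1/2}|\hat v|_{H^1}^{3/2}\le C\big(|\xi\hat v|_{V^*}^2+|\hat v|_{H^1}^2\big).$$

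Hence $|f|_{L^2(H^{1/2})}+|m|_Z\le C|\varphi|_{\mathbb W}$.

Conversely, for given $(f,m)$ the field $Gf+b_1m$ lies in $\mathbb W$ and has the required trace. The last assertion follows from $v-b_1m\in W\subset C(H)$. $\square$

In particular, $W_\Sigma$ requires no time regularity of the normal velocity. The description of $W_\Sigma$ by Stokes flows also follows. A Stokes flow in $L^2(\mathbb V)$ lies in $\mathbb W$ by its equation. Conversely, $Gf+b_1m$ is corrected to a Stokes flow by solving a linear problem in $W$ with right hand side in $L^2(V^*)$.

## 3 Controls with Bounded Potential Part

The estimates of this section must be linear in the size of the potential flow. A lifting of fixed thickness would give a quadratic bound, which is too weak for Section 4.

**Proposition 3.1.** Let $g\cong(f,m)$, $|g|_{W_\Sigma}\le R$, $a=Gf\in L^2(L^\infty)$ and $\lambda\ge1+|a|_{L^2(L^\infty)}$. There is exactly one solution $y\in\mathbb W$ with $\tau y=g$. Its projection $v=Py=y-a$ satisfies

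$$|v|^2_{C(H)}+|v|^2_{L^2(H^1)}+|v|^2_{L^4(Q)}\le C_R\lambda,\tag{6}$$

$$\int_\Sigma f\,m^2\le C_R\big(1+\lambda^{1/2}|v|_{L^2(H^1)}\big).\tag{7}$$

*Proof.* Put $b=b_\lambda m$ and $v=b+w$. By (2), we have to find $w\in W$ with $w(0)=y_0-b(0)$ and

$$\langle w_t+b_t,\phi\rangle+\nu(\nabla v,\nabla\phi)+c(y,v,\phi)+c(v,a,\phi)=0\qquad\text{for all }\phi\in V.\tag{8}$$

For $\phi=w$ we have $c(y,v,w)=-c(y,w,b)$, and therefore

$$|c(y,v,w)|\le\big(|a|_{L^\infty}|b|+|b|_{L^4}^2+|w|_{L^4}|b|_{L^4}\big)|\nabla w|,$$

$$|c(v,a,w)|\le C|\nabla a|\big(|b|^2_{L^4}+|w||\nabla w|\big).$$

Young's inequality leads to

$$\frac d{dt}|w|^2+\nu|\nabla w|^2\le C\big(|\nabla a|^2+|b|^4_{L^4}\big)(1+|w|^2)+C\big(|b_t|^2_{V^*}+|\nabla b|^2+|a|^2_{L^\infty}|b|^2\big).$$

By (4), the first bracket has integral at most $C_R$. The last has integral at most $C_R(\lambda^{-3}+\lambda+\lambda^2\lambda^{-1})$. Gronwall's lemma gives (6).

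The same estimate holds for Galerkin approximations. The convection terms in (8) are bounded in $V^*$ by

$$C\big(|a|_{L^\infty}|v|+|v|^2_{L^4}\big),\tag{9}$$

which is square integrable in time. The usual compactness argument [T, Chapter III] thus yields a solution $w\in W$. The difference $u\in W$ of two solutions $y_1,y_2$ satisfies

$$\tfrac12\tfrac d{dt}|u|^2+\nu|\nabla u|^2=-c(u,y_2,u)\le C|\nabla y_2||u||\nabla u|,$$

and so it vanishes.

To prove (7), take $\phi=w$ again, but now use $c(y,v,v)=\frac12\int_\Gamma fm^2$. This gives

$$\frac12\int_\Sigma fm^2\le\frac12|w(0)|^2+\int_0^T\big[\nu(\nabla v,\nabla b)-\langle b_t,w\rangle+c(a,v,b)+c(v,v,b)-c(v,a,w)\big]dt .$$

Let $d=|v|_{L^2(H^1)}$. By (4) and (6), the five integrals are bounded, in this order, by $C_R$ times

$$\lambda^{1/2}d,\qquad\lambda^{-3/2}\lambda^{1/2},\qquad\lambda\,d\,\lambda^{-1/2},\qquad\lambda^{1/2}d,\qquad1+|v|^2_{L^4(Q)}.$$

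Finally $|v|^2_{L^4(Q)}\le C|v|_{C(H)}d\le C_R\lambda^{1/2}d$ and $|w(0)|\le C_R$. $\square$

For an integer $N\ge2$ put $\ell=\log N$. Let $\Pi_N$ retain the Fourier modes $|k|\le N$ on each component of $\Gamma$, and set $a_N=G\Pi_Nf$. We use the Brezis–Gallouët inequality [BG] in the form $|z|_{L^\infty}\le C(\ell^{1/2}|z|_{H^1}+N^{-1}|z|_{H^2})$. Together with the mapping properties of $G$ it gives, for $0\le\theta\le1$,

$$|a_N|_{H^1}+\ell^{-1/2}|a_N|_{L^\infty}+N^{1-\theta}|Gf-a_N|_{H^\theta}\le C|f|_{H^{1/2}}.\tag{10}$$

For $g\cong(f,m)$, let $S_N(g)$ be the solution given by Proposition 3.1 for the datum $(\Pi_Nf,m)$. Our state spaces are the Banach spaces

$$Y^\eta=\{y\in L^2(H^{1-\eta}(\Omega)^2):\ Py\in C([0,T];V^{-\eta})\},\qquad0\le\eta\le1.$$

We have $\mathbb W\subset Y^0$ and $|y|_{Y^\eta}\le C|y|_{Y^0}^{1-\eta}|y|_{Y^1}^\eta$. By (6) and (10),

$$|S_N(g)|_{Y^0}^2+|PS_N(g)|^2_{L^4(Q)}\le C_R\big(1+|a_N|_{L^2(L^\infty)}\big)\le C_R\,\ell^{1/2}.\tag{11}$$

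**Lemma 3.2.** The map $S_N:W_\Sigma\to Y^0$ is weakly sequentially continuous and of class $C^\infty$. For $|g|_{W_\Sigma}\le R$ and $k\ge0$,

$$\|S_N^{(k)}(g)\|\le\exp(C_{R,k}\,\ell^{1/2}).\tag{12}$$

*Proof.* Let $X=\{y\in\mathbb W:y-Py\in L^2(L^\infty)\}$, with its natural norm. By (2) and the estimate behind (9), the form $\mathcal B(y,y')=\mathcal C(y,y')+\mathcal C(y',y)$ is bounded from $X\times X$ to $L^2(V^*)$. Hence

$$e(y)=\big(y_t-\nu\Delta y+\tfrac12\mathcal B(y,y),\ Py(0)-y_0\big)$$

is a continuous quadratic map from $X$ to $L^2(V^*)\times H$. The linear map $E_Ng=a_N+b_1m$ has norm at most $C\ell^{1/2}$ from $W_\Sigma$ to $X$. The function $y=S_N(g)$ is the only zero of $e$ in $E_Ng+W$, and $|y|_X\le C_R\ell$ by (8)–(11).

The restriction of $e'(y)$ to $W$ is $w\mapsto(w_t+\nu Aw+\mathcal B(y,w),w(0))$. We have

$$|\langle\mathcal B(y,w),w\rangle|\le C|\nabla y||w||\nabla w|,\qquad|\mathcal B(y,w)|_{L^2(V^*)}\le C|y|_X\big(|w|_{L^\infty(H)}+|w|_{L^2(V)}\big).$$

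By Galerkin's method this restriction is an isomorphism, and its inverse has norm at most

$$C(1+|y|_X)\exp\big(C|y|^2_{L^2(H^1)}\big)\le\exp(C_R\ell^{1/2}).$$

The implicit function theorem shows that $S_N$ is smooth into $X$. The derivative $S_N'-E_N$ takes values in $W$ and solves $e'(y)(S_N'-E_N)=-e'(y)E_N$. For $k\ge2$, $S_N^{(k)}$ takes values in $W$, and $e'(y)S_N^{(k)}$ is a finite sum of terms $-(\mathcal B(S_N^{(i)},S_N^{(k-i)}),0)$ with $0<i<k$. Induction gives (12).

If $g_j\rightharpoonup g$, then $S_N(g_j)$ is bounded in $\mathbb W$. Along a weakly convergent subsequence, $v_j=PS_N(g_j)$ converges strongly in $L^2(Q)$ by the Aubin–Lions lemma. The convection terms in (8) equal $-c(y,\phi,v)-c(v,\phi,a)$, so each contains a strongly convergent factor. We can therefore pass to the limit for smooth $\phi$, and uniqueness identifies the limit as $S_N(g)$. $\square$

## 4 The State Map and its Derivatives

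In the next estimate it is essential that $K$ does not depend on $\sigma$.

**Lemma 4.1.** For every $R$ there is $K=K(R)\ge1$ with the following property. Let $0<\sigma\le\frac14$ and $\theta=1-\frac\sigma2$, and write $\|\cdot\|_\theta$ for the norm of $L^2(H^\theta)$. Let $g\cong(f,m)$, $|g|_{W_\Sigma}\le R$ and $y_N=S_N(g)$. Let $y\in L^2(H^\theta)$ be a solution for a datum $(f',m)$ with the same slip, and put $\bar a=Gf'-a_N$. Then for every $z\in L^2(H^1)$,

$$|y-y_N|_{Y^1}\le C_\sigma N^{K\sigma^2}\exp\big(C|z|^2_{L^2(H^1)}\big)\big(1+\|y\|_\theta+\|y_N\|_\theta+\|\bar a\|_\theta\big)\big(\|y-z\|_\theta+\|\bar a\|_\theta\big).$$

*Proof.* Put $u=P(y-y_N)=y-y_N-\bar a$. By (2), the potential parts drop out of the linear terms of (3). The slips cancel in the difference. Hence, when tested with eigenfunctions of $A$,

$$u_t+\nu Au=-\mathcal C(y_N,u)-\mathcal C(u,z)-F,\qquad u(0)=0,$$

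where

$$F=\mathcal C(u,y-z)+\mathcal C(y_N,\bar a)+\mathcal C(\bar a,y).$$

By Lemma 1.2(iii) the right hand side lies in $L^1(V^{-\sigma})$. The spectral truncations of $u$ are therefore a Cauchy sequence in $C(V^{-\sigma})\cap L^2(V^{1-\sigma})$. Thus $u$ belongs to this space, and testing with $A^{-\sigma}u$ is justified.

Let $\psi=A^{-\sigma/2}u$ and $v_N=Py_N$. Apply Lemma 1.2(i) to $a_N$ with the $L^\infty$ norm and to $v_N$ with the $L^4$ norm, and apply Lemma 1.2(ii) to $z$. After Young's inequality we obtain

$$\frac d{dt}|\psi|^2+\nu|\psi|_1^2\le C\big(\sigma^2|a_N|^2_{L^\infty}+\sigma^4|v_N|^4_{L^4}+|\nabla z|^2\big)|\psi|^2+2|F|_{-\sigma}|\psi|,$$

with $C$ independent of $\sigma$. By (10) and (11), the first two coefficients together have integral at most $K(R)\sigma^2\ell$. Gronwall's lemma gives

$$|\psi|_{C(H)}+|\psi|_{L^2(V)}\le CN^{K\sigma^2}\exp\big(C|z|^2_{L^2(H^1)}\big)|F|_{L^1(V^{-\sigma})}.$$

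The claim follows on estimating $F$ by Lemma 1.2(iii) and using $y-y_N=u+\bar a$. $\square$

**Theorem 4.2.** For every $g\in W_\Sigma$ there is exactly one solution $y=S(g)$ with

$$D_\varepsilon(y)=o\big(\log\tfrac1\varepsilon\big)\qquad(\varepsilon\to0).\tag{13}$$

The map $S$ has the following properties.

(i) For $0<\eta\le1$, the map $S:W_\Sigma\to Y^\eta$ is weakly sequentially continuous and of class $C^\infty$. All its derivatives are bounded on bounded sets.

(ii) For all $R$, $k\ge0$ and $0<\eta\le1$ there are $C,\kappa>0$ such that, as maps into $Y^\eta$,

$$\|S^{(k)}(g)-S_N^{(k)}(g)\|\le CN^{-\kappa}\qquad\text{for }|g|_{W_\Sigma}\le R,\ N\ge2.$$

(iii) $D_\varepsilon(S(g))\le C_R\sqrt{\log(1/\varepsilon)}$ for $\varepsilon\le\frac12$ and $|g|_{W_\Sigma}\le R$. For each fixed $g$, $D_\varepsilon(S(g))=o(\sqrt{\log(1/\varepsilon)})$.

*Proof.* *Convergence.* Fix $R$ and choose $\sigma=1/(8K(R))$. Apply Lemma 4.1 with $y=z=S_{2N}(g)$. By (10), $\|\bar a\|_\theta\le C_RN^{-\sigma/2}$. Using (11), we find for $\Delta_N=S_{2N}-S_N$ and $|g|_{W_\Sigma}\le R$

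$$|\Delta_N(g)|_{Y^1}\le C_RN^{\sigma/8}\exp(C_R\ell^{1/2})N^{-\sigma/2}\le C_RN^{-\sigma/4}.\tag{14}$$

*Derivatives.* Let $M_k(R)$ be the supremum of $\|\Delta_N^{(k)}(g)\|$ over $|g|_{W_\Sigma}\le R$, with values measured in $Y^1$. Taylor's formula gives

$$M_{k+1}(R)\le\frac2\delta M_k(R+1)+\frac\delta2M_{k+2}(R+1),\qquad0<\delta\le1 .$$

If $M_k(R+1)=O(N^{-\kappa})$, then the choice $\delta=N^{-\kappa/2}$ and (12) yield $M_{k+1}(R)=O(N^{-\kappa/3})$. Since (14) holds for every $R$, induction shows that each $M_k(R)$ decays like a power of $N$. Interpolation with (12) gives the same conclusion in $Y^\eta$, $\eta>0$.

Lemma 4.1 also gives (14), and hence these conclusions, for $S_{N'}-S_N$ whenever $N\le N'\le2N$. Summing dyadically, we see that $S_N$ converges with all its derivatives, uniformly on bounded sets, to a map $S$ satisfying (ii). Assertion (i) now follows from Lemma 3.2. Since $Y^{1/2}\subset L^2(L^4)$, we can pass to the limit in (3), so $S(g)$ is a solution.

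*Dissipation.* Take $z=S_N(g)$ in (1), with $N=\lceil\varepsilon^{-4/\sigma}\rceil$. By (11) and (14),

$$D_\varepsilon(S(g))\le C_R\big(1+|a_N|_{L^2(L^\infty)}\big).$$

The seminorms $f\mapsto\ell^{-1/2}|a_N|_{L^2(L^\infty)}$ are uniformly bounded by (10). They tend to zero on the dense set of those $f$ which have finitely many Fourier modes, and hence for every $f$. This proves (iii), and (13) with it.

*Uniqueness.* Let $y$ be any solution satisfying (13), and let $z_j$ be the minimizer in (1) for $\varepsilon=2^{-j}$. Then $|z_j|^2_{L^2(H^1)}=o(j)$ and $|y-z_j|_{L^2(Q)}\le C2^{-j}j^{1/2}$. Interpolation gives $\|z_{j+1}-z_j\|_\theta\le C2^{-j\sigma/2}j^{1/2}$. Consequently $y\in L^2(H^\theta)$ and

$$\|y-z_j\|_\theta\le C2^{-j\sigma/2}j^{1/2}.$$

Lemma 4.1 with $f'=f$, $z=z_j$ and $N=2^j$ now yields

$$|y-S_N(g)|_{Y^1}\le CN^{\sigma/8-\sigma/2+o(1)}\to0 .$$

Hence $y=S(g)$. $\square$

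Every solution in $L^2(\mathbb V)$ satisfies (13) and therefore coincides with $S(g)$. No energy inequality is needed for this.

## 5 Generic Controls Have Infinite Dissipation

**Theorem 5.1.** (i) Every nonempty open subset of $W_\Sigma$ contains a bounded sequence $g^N\in C^\infty(\overline\Sigma)^2$ such that

$$D_{\varepsilon_N}(S(g^N))\ge c_0\sqrt{\log(1/\varepsilon_N)}$$

for some $c_0>0$ and some sequence $\varepsilon_N\to0$.

(ii) Let $\omega$ be any positive function with $\omega(\varepsilon)=o(\sqrt{\log(1/\varepsilon)})$. Then

$$\limsup_{\varepsilon\to0}\frac{D_\varepsilon(S(g))}{\omega(\varepsilon)}=\infty$$

for all $g$ in a dense $G_\delta$ subset of $W_\Sigma$. In particular, for a dense $G_\delta$ set of data, $(NS)$ has no solution in $L^2(\mathbb V)$.

*Proof.* Below, $c_0$ and $C$ denote positive constants independent of $N$, and $N$ is large.

*The data.* By Theorem 2.2 the open set contains a datum $(f^0,m^0)$ which is smooth on $\overline\Sigma$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$, and put $\varphi_N(t)=N\varphi(N^2(t-T/2))$. On one component of $\Gamma$ define

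$$f^N=\varphi_N(t)\,\ell^{-1/2}\sum_{k=1}^N\frac{\cos ks}k,\qquad m^N=\varphi_N(t)\,\varphi(Ns)\quad(0\le s<2\pi),$$

and let both vanish on the other components. By scaling,

$$|\varphi_N|_{L^2}+|\varphi(N\cdot)|_{H^{1/2}}\le C,\qquad|\varphi_N|^2_{H^{1/4}}\le CN,\qquad|\varphi(N\cdot)|^2_{L^2}\le C/N .$$

Since $\sum_{k\le N}1/k$ is comparable to $\ell$, the pairs $(f^N,m^N)$ are bounded in $L^2(H_*^{1/2})\times Z$. For a small fixed $\rho>0$, all the data

$$g^N\cong(f,m)=(f^0+\rho f^N,\ m^0+\rho m^N)$$

therefore lie in the given open set.

On the support of $m^N$ we have $\cos ks\ge\cos1$ for $k\le N$. Also $\int\varphi_N^3=N\int\varphi^3$. Hence $\int_\Sigma f^N(m^N)^2\ge c_0\ell^{1/2}$. Each of the other terms in $\int_\Sigma fm^2$ has one factor bounded in $L^\infty(\Sigma)$ and two bounded in $L^2(\Sigma)$. Thus

$$\int_\Sigma fm^2\ge c_0\ell^{1/2}.$$

*Total dissipation.* Write $y=S(g^N)=a+v$ with $a=Gf$. Since $\Pi_Nf^N=f^N$, (10) allows us to apply Proposition 3.1 with $\lambda=C\ell^{1/2}$. Then (7) gives $|v|^2_{L^2(H^1)}\ge c_0\ell^{1/2}$. The field $a$ is bounded in $L^2(H^1)$, and by uniqueness $y$ does not depend on $N$ for $t<T/2$. With $I=(T/2,T)$ it follows that

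$$|y|^2_{L^2(I;H^1)}\ge c_0\ell^{1/2}.\tag{15}$$

*The scale of the dissipation.* We claim that $|y|_{L^2(I;H^2)}\le N^q$ for some $q>0$ independent of $N$. The smooth field $\tilde y=a-\nabla^\perp(m\,r\chi(r))$ has trace $g^N$, and its norm in $C^2(\overline Q)$ is bounded by a power of $N$. The difference $w=y-\tilde y\in W$ solves

$$w_t+\nu Aw+\mathcal C(y,w)=F,\qquad F=-P\big(\tilde y_t-\nu\Delta\tilde y+(y\cdot\nabla)\tilde y\big).$$

Regard this as a linear equation with $y$ given. It is uniquely solvable in $W$, so we may estimate its Galerkin approximations in the eigenbasis of $A$. The norms $|F|_{L^2(H)}$ and $|w|_{L^2(V)}$ are bounded by powers of $N$. Test with $tAw$ and use

$$|c(y,w,Aw)|\le\frac\nu4|Aw|^2+C\big(|a|^2_{L^\infty}+|v|^4_{L^4}\big)|\nabla w|^2 .$$

By (6) the bracket has integral at most $C\ell$. The Gronwall factor is therefore a power of $N$ as well, and the claim follows.

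Let $M_\varepsilon$ denote extension to $\mathbb R^2$ followed by mollification at scale $\varepsilon$. For any $z\in H^1$, the decomposition $y=(y-M_\varepsilon y)+M_\varepsilon(y-z)+M_\varepsilon z$ gives

$$|y|_{H^1}\le C\big(\varepsilon|y|_{H^2}+\varepsilon^{-1}|y-z|+|z|_{H^1}\big).$$

With $\varepsilon_N=N^{-q}$ we obtain $|y|^2_{L^2(I;H^1)}\le C(1+D_{\varepsilon_N}(y))$. Together with (15) this proves (i).

*Genericity.* For $j\in\mathbb N$ consider the set of all $g$ such that $D_\varepsilon(S(g))>j\,\omega(\varepsilon)$ for some $\varepsilon<1/j$. It is open by Theorem 4.2(i) and dense by part (i). Baire's theorem gives the first assertion of (ii). For the second, take $\omega=1$ and recall that a solution in $L^2(\mathbb V)$ would equal $S(g)$. $\square$

**Remark 5.2.** Take $y_0=0$ and $f^0=m^0=0$. The data $g^N$ are then smooth, vanish near $t=0$, and lie in an arbitrarily small ball of $W_\Sigma$. Their dissipation still tends to infinity. The failure of the estimate in [HK, Theorem 1.4] is thus not a matter of compatibility conditions or of the notion of solution.

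## 6 Optimal Controls and Newton's Method

Let $U$ be a Hilbert space, $B\in\mathcal L(U,W_\Sigma)$ and $0<\eta\le1$. We consider $(\mathcal P)$ in the form

$$\min_{u\in U}\ \hat J(u)=J_1(S(Bu))+J_2(u).$$

Following [HK], we assume that $J_1:Y^\eta\to\mathbb R$ and $J_2:U\to\mathbb R$ are bounded below, weakly sequentially lower semicontinuous, and twice Fréchet differentiable with locally Lipschitz second derivatives. We also assume that $J_2(u)\to\infty$ as $|u|_U\to\infty$. Let $\hat J_N$ be defined with $S_N$ in place of $S$.

**Theorem 6.1.** The functional $\hat J$ has a minimizer, and $\hat J''$ exists and is locally Lipschitz continuous. Let $u^*$ be a local minimizer at which $\hat J''(u^*)$ is uniformly positive definite. Then:

(i) Newton's method converges quadratically to $u^*$ from all sufficiently close starting values.

(ii) For large $N$, $\hat J_N$ has a unique minimizer $u_N$ in a fixed ball around $u^*$, and $|u_N-u^*|_U\le CN^{-\kappa}$ for some $\kappa>0$.

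With $y^*=S(Bu^*)$, the definiteness condition holds if $J_1''(y^*)\ge0$, $J_2''(u^*)\ge\alpha>0$ and $\|J_1'(y^*)\|\,\|S''(Bu^*)\|\,\|B\|^2<\alpha$.

*Proof.* A minimizing sequence is bounded. By the weak continuity in Theorem 4.2(i), each weak limit of a subsequence is a minimizer. The chain rule gives the regularity of $\hat J$ and, with $y=S(Bu)$ and the derivatives of $S$ taken at $Bu$,

$$\hat J''(u)(h,h)=J_1''(y)(S'Bh,S'Bh)+J_1'(y)S''(Bh,Bh)+J_2''(u)(h,h).$$

This implies the last assertion, as in [HK, Theorem 4.1]. Assertion (i) is the classical local convergence theorem for Newton's method.

By Theorem 4.2(ii), $\hat J_N-\hat J=O(N^{-\kappa})$ in $C^2$ on a small closed ball around $u^*$. For large $N$ the functionals $\hat J_N$ are therefore strongly convex on this ball, uniformly in $N$. Their minimizers satisfy $|u_N-u^*|_U\le C\|\hat J_N'(u^*)\|\le CN^{-\kappa}$. $\square$

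The restriction $\eta>0$ cannot be removed. For $U=W_\Sigma$ and $J_1(y)=|y|^2_{L^2(H^1)}$, Theorem 5.1 shows that $\hat J$ is infinite on a dense set.

**Example 6.2.** Let $U=W_\Sigma$, let $B$ be the identity, and take $J_1(y)=\frac12|y-y_d|^2_{L^2(Q)}$ with $y_d\in L^2(Q)^2$. Write $u_n,u_\tau$ for the normal and tangential components of $u$, and put $\mathcal Hf=\tau Gf\cdot n^\perp$. On a disc, $\mathcal H$ is the Hilbert transform up to sign. By Theorem 2.2,

$$J_2(u)=\frac\beta2|u|^2_{L^2(H^{1/2}(\Gamma))}+\frac\delta2|u_\tau-\mathcal Hu_n|^2_{H^{1/4}(L^2(\Gamma))},\qquad\beta,\delta>0,$$

is equivalent to the squared norm of $W_\Sigma$, so Theorem 6.1 applies. For control on the whole of a smooth boundary, the $H^{3/4}(H^{-1})$ penalty on $u_n$ used in [FGH, HK] can thus be omitted, provided that the $H^{1/4}$ penalty is placed on the slip $u_\tau-\mathcal Hu_n$ instead of $u_\tau$.
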